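# Robust Shortest Path Problems with Any Fixed Number of Uncertain Multiplicative Cost Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the robust shortest path problem in which every arc cost is a product of $k$ nonnegative uncertain factors, each with its own integer budget of uncertainty. Polynomial algorithms are known for $k\le2$, but the duality behind them fails at $k=3$. We solve the problem in polynomial time for every fixed $k$, using $m^{k^{O(k)}}$ arithmetic operations on a network with $m$ arcs. Our main result is that this degree is necessary. Under the Exponential Time Hypothesis (ETH) and for all large $k$, the best possible degree is $k^{\Theta(k)}$, and it is $\min\{2^kg,k^k\}^{\Theta(1)}$ when no budget exceeds $g$. The lower bound holds on series-parallel networks in which no factor can rise by more than one percent. For every fixed $\varepsilon>0$, we also find a $(1+\varepsilon)$-approximate path in $2^{2^{O(k)}}m\log^2m$ operations. Under ETH, a doubly exponential dependence on $k$ is necessary for any such algorithm with ratio below two.

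**Keywords:** robust shortest path; budgeted uncertainty; multiplicative costs; Exponential Time Hypothesis

## 1 Introduction

Let $G(\mathcal N,\mathcal A)$ be a directed graph with $m\ge2$ arcs, and let $\mathcal P\neq\emptyset$ be the set of simple paths from an origin $s$ to a destination $t$. Our subject is the problem

$$Z^*=\min_{P\in\mathcal P}\ \max_{u^1\in U_1,\dots,u^k\in U_k}\ \sum_{e\in P}\prod_{i=1}^k\big(p_{ei}+q_{ei}u^i_e\big)\tag{1}$$

where

$$U_i=\Big\{u\in[0,1]^{\mathcal A}:\ \sum_e u_e\le\Gamma_i\Big\}.$$

The data $p_{ei},q_{ei}$ are nonnegative rationals, and the budgets $\Gamma_i$ are positive integers. Such products arise in hazardous materials transportation. There the risk of a road segment is commonly the product of an accident probability, a conditional release probability, further conditional probabilities, and a consequence [6].

For $k=1$, Bertsimas and Sim [1] solve (1) through $O(m)$ nominal shortest path problems. Kwon, Lee and Berglund [13] introduced the case $k=2$. They showed that its inner problem has a totally unimodular linearization, and solved it through $O(m^2)$ nominal problems. Poss [15] treats costs that are linear over a polytope with a fixed number $k$ of knapsack constraints, through $O(m^k)$ nominal problems. All three methods rely on linear programming duality. On the negative side, two arbitrary scenarios make the robust shortest path problem NP-hard [11], and robust integer programming over general discrete uncertainty sets is $\Sigma_2^p$-complete (see [16]). We know of no published polynomial algorithm for (1) with three factors.

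The known results suggest that (1) either becomes NP-hard at some fixed $k$ or can be solved in time $m^{O(k)}$. We show that, under the Exponential Time Hypothesis (ETH) [9], neither is true.

For $g\in\{1,2,\dots,\infty\}$, consider the instances with $k$ factors and all budgets at most $g$. Let $\omega(k,g)$ be the infimum of all $E$ such that these instances can be solved in time $O(|I|^E)$, where $|I|$ is the input length. We prove that

$$\omega(k,g)=\min\{2^kg,\ k^k\}^{\Theta(1)}.\tag{2}$$

The upper bound is unconditional and holds for all $k\ge2$. The lower bound assumes ETH and holds for all sufficiently large $k$. Thus the *degree* of the running time is exponential in $k$ for unit budgets, grows polynomially with the budgets, and stops growing at $k^{\Theta(k)}$.

The lower bound is the main part of the work. Its closest relative is the theorem of Knop, Pilipczuk and Wrochna [10] that, under ETH, integer programs with $k$ equations and $0/1$ coefficients need time $k^{\Omega(k)}$. The same quantity appears in (2) as the degree. An optimal degree that is exponential in the parameter is also known for graph coloring with bounded clique-width [7].

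Section 2 gives a discrete form of (1) and shows where duality fails. Section 3 gives the exact algorithm, and Section 4 proves the lower bound. Section 5 gives an approximation scheme that runs in nearly linear time for fixed $k$ and $\varepsilon$, together with a lower bound under ETH on its dependence on $k$. Section 6 compares the results with the existing approaches.

## 2 The Robust Problem

Write $[k]=\{1,\dots,k\}$, $\Gamma=(\Gamma_1,\dots,\Gamma_k)$ and $|\Gamma|=\sum_i\Gamma_i$. A *pattern* $a\in\{0,1\}^k$ records which factors of an arc are raised. The resulting cost of arc $e$ is

$$f_e(a)=\prod_{i=1}^k(p_{ei}+q_{ei}a_i).$$

We also work with walks, and we treat repeated occurrences of an arc in a walk as different arcs. A *response* on a walk $W$ assigns a pattern $a_e$ to each $e\in W$ so that $\sum_{e\in W}a_e\le\Gamma$. Let $R(W)$ be the maximum of $\sum_{e\in W}f_e(a_e)$ over all responses.

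**Lemma 1.** *The inner maximum in (1) equals $R(P)$. Deleting the cycles of a walk does not increase $R$. Consequently, $Z^*$ is the minimum of $R(W)$ over all $s$–$t$ walks $W$.*

*Proof.* The objective of (1) is affine in each $u^i$ separately, and the vertices of $U_i$ are binary. We can therefore move $u^1,\dots,u^k$ to binary points, one at a time, without lowering the objective. This proves the first claim.

A response on part of a walk extends to the whole walk by zero patterns. Since $f_e\ge0$, the extension does not lower its cost. The other claims follow. □

Attaching a price $\theta_i\ge0$ to each budget gives the bound

$$R(W)\le D(W):=\min_{\theta\ge0}\Big\{\theta\cdot\Gamma+\sum_{e\in W}\max_a\big(f_e(a)-\theta\cdot a\big)\Big\}.\tag{3}$$

For $k\le2$, equality holds [1, 13].

For $k=3$, take unit budgets and three arcs in series with costs $a_1a_2$, $a_1a_3$ and $a_2a_3$. Only one arc can have positive cost, so $R=1$. On the other hand, each maximum in (3) is at least the average of its values at the zero pattern and at the pattern raising the two relevant factors. Summing these averages gives $D\ge3/2$. Hence (3) is no longer exact.

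## 3 A State Enumeration Approach

We search for a walk together with a worst-case response on it. A response is certified to be worst-case by the absence of an improving exchange, and this can be checked on a bounded number of arcs.

We may assume $\Gamma_i\le m$. We attach a chain of $m$ arcs of cost zero in front of the origin, and make its first node the new origin. Unused budget can be spent on this chain. Hence, on every $s$–$t$ walk, $R$ is attained by a response whose patterns sum to exactly $\Gamma$.

A *marked arc* is a pair $(e,a)$ of an arc and a pattern. A *direction* is a nonzero vector $d\in\{-1,0,1\}^k$. It is *available* at $(e,a)$ if $a+d\in\{0,1\}^k$, and its *gain* there is $f_e(a+d)-f_e(a)$.

An *exchange* on a multiset of marked arcs chooses some members and assigns an available direction to each, so that the directions sum to zero. It is *improving* if the total gain is positive. A response on an $s$–$t$ walk whose patterns sum to $\Gamma$ attains $R$ if and only if it has no improving exchange.

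Put

$$M=\min\{(2k+1)^k,\ 2|\Gamma|\}.$$

The next lemma follows the Steinitz argument of [4, 5].

**Lemma 2.** *If a multiset of marked arcs whose patterns sum to $\Gamma$ has an improving exchange, then it has one with at most $M$ members.*

*Proof.* Take an improving exchange with the least number $N$ of members. Each member has a nonzero pattern before or after the exchange, so $N\le2|\Gamma|$.

The Steinitz lemma [8] states that, for any norm on $\mathbb R^k$, vectors of norm at most one that sum to zero can be ordered so that every partial sum has norm at most $k$. Apply it to the directions with the maximum norm. The partial sums of lengths $0,\dots,N-1$ lie in $\{-k,\dots,k\}^k$.

If $N>(2k+1)^k$, two of these sums coincide. The exchange then splits into two nonempty exchanges, one of which is improving. This contradicts the choice of $N$. □

We need a standard pruning device, stated generally because it is used again in Section 5. Suppose we have a finite set of objects and finitely many *scores*, each a real function defined on some of the objects.

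To *prune* a multiset of objects, we mark for each score the $M$ members on which it is largest, or all members on which it is defined if there are fewer. Ties are broken by a fixed order. We then discard the unmarked members.

For a sequence $o_1,\dots,o_N$, let $C_0=\emptyset$, and obtain $C_i$ by adding $o_i$ to $C_{i-1}$ and pruning. We call $C_N$ the *core* of the sequence.

**Lemma 3.** *Suppose that at most $M$ members of a sequence are chosen, and each is assigned a score defined on it. Then they can be replaced by distinct members of the core so that none of the assigned scores decreases.*

*Proof.* We maintain that the chosen members among $o_1,\dots,o_i$ lie in $C_i$. Suppose that step $i$ discards a chosen member $o$. Then $C_i$ has $M$ members on which the score assigned to $o$ is at least as large as on $o$. At most $M-1$ of them are chosen, so we replace $o$ by one that is not. We repeat this for each discarded chosen member. □

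**Theorem 1.** *Problem (1) can be solved with $m^{O(k3^kM)}$ arithmetic operations. In particular, it can be solved in polynomial time for every fixed $k$.*

*Proof.* Let the objects be the marked arcs, and let the scores be the gains of the directions. A core has at most $3^kM$ members.

Build a graph whose nodes are the states $(v,z,C)$. Here $v$ is a node of the network, $z$ is an integer vector with $0\le z\le\Gamma$, and $C$ is a multiset of at most $3^kM$ marked arcs. For each arc $e=(v,v')$ and each pattern $a$ with $z+a\le\Gamma$, add a transition of length $f_e(a)$ from $(v,z,C)$ to $(v',z+a,C')$. The multiset $C'$ is obtained by adding $(e,a)$ to $C$ and pruning.

The initial state is $(s,0,\emptyset)$. A state $(t,\Gamma,C)$ is *final* if $C$ has no improving exchange.

A walk from the initial state to $(t,\Gamma,C)$ describes an $s$–$t$ walk $W$ and a response on it whose patterns sum to $\Gamma$ and whose core is $C$. An improving exchange on $C$ is also one on the response. Conversely, by Lemmas 2 and 3, an improving exchange on the response yields one on $C$. Thus the state is final exactly when the response attains $R(W)$.

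By Lemma 1, the distance to the nearest final state is therefore $Z^*$. Deleting the cycles of the corresponding walk gives an optimal path.

There are $O\big(m(m+1)^k(2^{k+1}m+1)^{3^kM}\big)$ states. Finality is checked by trying the at most $2^{k3^kM}$ reassignments of patterns in $C$. Dijkstra's algorithm then gives the stated bound. All numbers involved are sums and differences of values $f_e(a)$, so they have polynomial length for fixed $k$. □

The algorithm uses only the nonnegativity of the functions $f_e$. It therefore applies to arbitrary nonnegative cost tables on $\{0,1\}^k$.

## 4 A Lower Bound on the Degree

The algorithm remembers up to $k^{O(k)}$ arcs. We now show that $k$ factors can enforce $k^{\Omega(k)}$ separate comparisons between parts of a path.

### 4.1 Packing Networks and Tests

A *packing network* consists of blocks connected in series. Each block consists of one or more parallel directed paths, called *branches*, that have the same number of arcs. Each arc $e$ has a nonempty set $S_e\subseteq[k]$ and an integer weight $w_e$, possibly negative. A positive integer vector $\Gamma$ is also given.

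A *packing* on an $s$–$t$ path $P$ is a set $X\subseteq P$ with

$$\sum_{e\in X}\mathbf 1_{S_e}=\Gamma .$$

We require that every $s$–$t$ path have a packing. Let $\operatorname{val}(P)$ be the largest weight of a packing on $P$.

**Lemma 4.** *Fix a rational $\delta>0$. Given a packing network, let $Y=1+\sum_e|w_e|$. By subdividing each arc once, we can construct in polynomial time an instance of (1) with budgets $\Gamma$ such that:*

1. *$q_{ei}\in\{0,\delta p_{ei}\}$ for all $e$ and $i$;*
2. *each $p_{ei}$ and $q_{ei}$ has $O(k+\log Y)$ bits;*
3. *$R(P)-\operatorname{val}(P)$ is the same for all paths $P$.*

*Proof.* For $1\le\sigma\le k$ and $0\le j\le\sigma$, put

$$\rho(\sigma,j)=\frac{(1+\delta)^j-1}{(1+\delta)^\sigma-1}\in[0,1].$$

By strict convexity, $\sigma\rho(\sigma,j)\le j$, with equality only for $j\in\{0,\sigma\}$. Let $\eta>0$ be the least of $1$ and the numbers $j-\sigma\rho(\sigma,j)$ with $0<j<\sigma\le k$. Define

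$$K=\lceil3Y/\eta\rceil,\qquad c_e=\frac{K|S_e|+w_e}{(1+\delta)^{|S_e|}-1}>0 .$$

On the first half of arc $e$, the first factor has nominal value $c_e$ and the others have nominal value $1$. We set $q_{ei}=\delta p_{ei}$ for $i\in S_e$, and $q_{ei}=0$ otherwise. The second half has the certain cost $\max_{e'}c_{e'}-c_e$. Properties 1 and 2 hold, and all paths have the same nominal cost.

Suppose that a response on $P$ raises $j_e$ of the factors in $S_e$ on the first half of $e$. Then $\sum_ej_e\le|\Gamma|$, and the increase over the nominal cost is

$$\sum_{e\in P}\big(K|S_e|+w_e\big)\,\rho(|S_e|,j_e).$$

If $\sum_ej_e=|\Gamma|$ and every $j_e\in\{0,|S_e|\}$, then $X=\{e:j_e>0\}$ is a packing. The increase is then $K|\Gamma|+w(X)\ge K|\Gamma|-Y$, and every packing arises in this way.

In all other cases, $\sum_e|S_e|\rho(|S_e|,j_e)\le|\Gamma|-\eta$. The increase is then at most $K|\Gamma|-K\eta+Y\le K|\Gamma|-2Y$. Hence the largest increase is $K|\Gamma|+\operatorname{val}(P)$. □

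A construction with fewer than $k$ factors can always be padded by certain factors of value one and budget one.

We reduce from the following *selection problem*. There are several menus, and one option must be chosen from each. There are also $L\ge1$ *tests*. Test $\ell$ names two different menus and gives functions $\alpha_\ell$ and $\beta_\ell$ on their respective options, with values in $\{0,\dots,H\}$, where $H\ge1$. Every menu occurs in some test. The goal is to minimize the *value*

$$\max_{\ell\in[L]}\ (\alpha_\ell+\beta_\ell),$$

where the functions are evaluated at the chosen options.

A packing network *represents* a selection instance if its paths correspond bijectively to the choices, and $\operatorname{val}(P)$ is the value of the corresponding choice.

**Lemma 5.** *Let $k$ be even and $L\le\frac12\binom{k}{k/2}$. Every selection instance with $L$ tests is represented by a packing network with $k$ unit budgets, at most $L$ arcs per option, and weights in $\{0,\dots,H\}$.*

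*Proof.* Choose distinct sets $T_1,\dots,T_L\subseteq[k]$ of size $k/2$, all containing $1$. Create a block for each menu and a branch for each option.

For test $\ell$, add to each branch of its first menu an arc with set $T_\ell$, whose weight is the value of $\alpha_\ell$ at that option. Likewise, add to each branch of its second menu an arc with set $[k]\setminus T_\ell$ and weight given by $\beta_\ell$.

A packing consists of two arcs with complementary sets. These are exactly the two arcs of one test. □

Lemma 5 spends a separate subset of $[k]$ on each test, so it cannot go beyond $2^k$ tests. To go further, we place all tests on arcs with the *same* set, and let the number $x$ of these arcs in a packing select the test.

The difficulty is that the best total weight of $x$ such arcs is concave in $x$. We will make it close to $-Hx^2$ and cancel this term with other arcs worth exactly $+Hx^2$. For this purpose the packing equations must compute a square.

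### 4.2 Squaring with Few Equations

Kratsch [12] enforces $y=x^2$ for $0\le x\le J$ with $O(\log^2J)$ sparse linear constraints. We need only $O(\log J/\log\log J)$ equations with $0/1$ coefficients, while sparsity is not required.

The first step is a compression lemma. It adapts the Möbius function construction of detecting matrices due to Lindström [14]. Knop, Pilipczuk and Wrochna [10] use detecting matrices to reduce the number of equations. Here the construction reduces the coefficients instead, and it is valid for all integer vectors.

**Lemma 6.** *Let $h\ge1$ and $n=\binom{3h}{h}$. Let $A$ be an integer matrix with $n$ rows in which each column is either all ones or has at most one nonzero entry, of absolute value at most $2^h$. Then there are matrices $A'$ and $A''$ with at most $2n$ rows and entries in $\{-1,0,1\}$ such that, for every integer vector $v$,*

$$Av=0\iff A'v=A''\nu\ \text{ for some integer vector }\nu .$$

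*In that case, $\|\nu\|_\infty\le2^h\|v\|_1$.*

*Proof.* Index the rows of $A$ by the $h$-element subsets $T$ of $[3h]$. Index the new rows by all subsets of $[3h]$ with at most $h$ elements. For $1\le i\le h$ we have $\binom{3h}{i-1}/\binom{3h}{i}=i/(3h-i+1)<1/2$, so there are at most $2n$ new rows.

For an integer vector $\varphi$ indexed by the new rows, put

$$\hat\varphi(X)=\sum_{V\subseteq X}(-1)^{|X\setminus V|}\varphi(V)\qquad(|X|\le h).$$

By Möbius inversion, $\varphi\mapsto\hat\varphi$ is a bijection of integer vectors, with inverse $\varphi(V)=\sum_{X\subseteq V}\hat\varphi(X)$. Let $\Phi\varphi=(\hat\varphi(T))_{|T|=h}$.

Give $A''$ one column for each $X$ with $|X|<h$. Its entry in row $V$ is $1$ if $X\subseteq V$, and $0$ otherwise. Then $\Phi\varphi=0$ if and only if $\varphi=A''\nu$ for an integer vector $\nu$. In that case $\nu_X=\hat\varphi(X)$, so $\|\nu\|_\infty\le2^h\|\varphi\|_\infty$.

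It now suffices to find $A'$ with entries in $\{-1,0,1\}$ and $\Phi A'=A$, and to apply this equivalence to $\varphi=A'v$. We construct $A'$ column by column.

- For an all-ones column, take $\varphi(V)=1$ if $|V|=h$, and $\varphi(V)=0$ otherwise.
- For a column with entry $\sigma$ in row $T$ and zeros elsewhere, choose a family $\mathcal F$ of $|\sigma|\le2^h$ subsets of $T$. Take
$$\varphi(V)=\begin{cases}\operatorname{sign}(\sigma)\,(-1)^{|T\setminus V|}&\text{if }V\cap T\in\mathcal F,\\0&\text{otherwise.}\end{cases}$$

In the first case, $\Phi\varphi$ is all ones. In the second, each member of $\mathcal F$ contributes $\operatorname{sign}(\sigma)$ to $\hat\varphi(T)$, so $\hat\varphi(T)=\sigma$. Any other $h$-element set $T'$ contains some $i\notin T$. Since $\varphi(V)$ depends only on $V\cap T$, the terms for $V$ and $V\cup\{i\}$ in $\hat\varphi(T')$ cancel. Hence $\hat\varphi(T')=0$. □

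**Lemma 7.** *There is an absolute constant $C_0\ge1$ such that the following holds for all sufficiently large $k$. There are an integer $J\ge k^{k/400}$ and a system of at most $k$ linear equations, in nonnegative integer variables with upper bounds, such that:*

1. *all coefficients are $0$ or $1$, no column is zero, and all right-hand sides are positive integers;*
2. *the number of variables, the upper bounds and the right-hand sides are at most $k^{C_0k}$;*
3. *two of the variables are $x$ and $y$, the upper bound of $x$ is $J$, and the projection of the solution set onto $(x,y)$ is exactly $\{(x,x^2):x=0,\dots,J\}$.*

*The system can be constructed in time $k^{O(k)}$.*

*Proof.* Let $h$ be the largest integer such that $n=\binom{3h}{h}$ satisfies $26n\le k$. Increasing $h$ by one multiplies $n$ by less than $27/4$. Hence $n\ge k/176$ and $n\le(27/4)^h$. Also $2^h\le n$.

Let $\pi_1<\dots<\pi_n$ be the first $n$ primes. Chebyshev's bound $\pi_n=O(n\log n)$ gives $\pi_n<8^h$ for large $k$. Put

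$$Q=\pi_1\cdots\pi_n,\qquad J=\lfloor\sqrt{Q-1}\rfloor .$$

Then $n!\le Q\le n^{O(n)}$. Therefore $\log J\ge(1/352-o(1))\,k\log k$, and $J\ge k^{k/400}$ for large $k$.

*Step 1: residues.* We use the standard encoding of an integer by its residues (see, for example, [3]). Take integer variables $0\le x\le J$, $0\le y\le Q-1$ and $0\le z_{ij}\le1$ for $i\in[n]$ and $0\le j<\pi_i$. Take also free integer variables $\lambda_i,\lambda_i'$. For every $i\in[n]$, impose

$$\sum_jz_{ij}=1,\tag{4}$$

$$x-\sum_jj\,z_{ij}-\pi_i\lambda_i=0,\tag{5}$$

$$y-\sum_j(j^2\bmod\pi_i)\,z_{ij}-\pi_i\lambda_i'=0.\tag{6}$$

For given $x$ and $y$, these equations are solvable exactly when $y\equiv x^2\pmod{\pi_i}$ for all $i$, that is, when $y\equiv x^2\pmod Q$. Both $y$ and $x^2$ lie in $[0,Q-1]$, so this means $y=x^2$.

*Step 2: three digits.* Each of the groups (5) and (6) has the form $Av=0$ with $n$ rows. Each column of $A$ is all ones or has at most one nonzero entry, of absolute value below $8^h$. Expanding the absolute values in base $2^h$ and keeping the signs gives

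$$A=A_0+2^hA_1+4^hA_2 .$$

We claim that $Av=0$ if and only if there are integer carry vectors $\kappa,\kappa'$ with

$$A_0v-2^h\kappa=0,\qquad A_1v+\kappa-2^h\kappa'=0,\qquad A_2v+\kappa'=0.\tag{7}$$

Indeed, adding these equations with multipliers $1$, $2^h$ and $4^h$ gives $Av=0$. Conversely, the last two equations define $\kappa'$ and $\kappa$, and $Av=0$ then implies the first.

*Step 3: compression.* Step 2 produces six systems with $n$ rows each, and each satisfies the hypothesis of Lemma 6. Apply that lemma to each of them. Together with (4), we obtain at most $13n$ equations with coefficients in $\{-1,0,1\}$, in $n^{O(1)}$ variables.

For each $x\in\{0,\dots,J\}$, the formulas above and the bound in Lemma 6 give a solution whose entries have absolute value at most an explicit integer $\Delta=Qn^{O(1)}$. Restrict all free variables to $[-\Delta,\Delta]$ and shift them to $[0,2\Delta]$. This changes neither the coefficients nor the projection onto $(x,y)$.

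*Step 4: signs.* Write an equation as $a^+\cdot v-a^-\cdot v=b$, where $a^+$ and $a^-$ are binary vectors. Let $\Delta'$ be $1+|b|$ plus the sum of all upper bounds after Step 3. Replace the equation by

$$a^+\cdot v+v'=b+\Delta',\qquad a^-\cdot v+v'=\Delta',$$

where $v'$ is a new variable with $0\le v'\le\Delta'$. This pair is equivalent to the original equation.

We now have at most $26n\le k$ equations with binary coefficients and positive right-hand sides. Delete any variable whose column is zero. Neither $x$ nor $y$ is deleted, because the system forces $y=x^2$ and $J\ge1$. All numbers are $n^{O(n)}$, and all steps are explicit. □

### 4.3 The Lower Bound

**Lemma 8.** *Let $k$ and $J$ be as in Lemma 7, and let $L\le J/4$. Every selection instance with $L$ tests is represented by a packing network with at most $k$ budgets, each at most $k^{C_0k}$. The number of arcs is at most $k^{O(k)}$ times the number of options, and all weights have absolute value at most $2JH$.*

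*Proof.* Let $\Gamma$ be the right-hand side of the system in Lemma 7. For a variable $v$, let $S(v)$ be the support of its column. The network has one block for each menu, with one branch for each option. It also has a *common* block with a single branch.

For each variable $v\ne x$, put on the common branch as many arcs with set $S(v)$ as the upper bound of $v$. These arcs have weight $H$ if $v=y$, and weight $0$ otherwise.

The variable $x$ is represented by $J$ *slots*. Slot $i$ has set $S(x)$ and weight

$$w_i=-H(2i-1)+\xi_i,$$

where

$$(\xi_{4\ell-3},\ \xi_{4\ell-2},\ \xi_{4\ell-1},\ \xi_{4\ell})=(\alpha_\ell,\ \beta_\ell,\ -\alpha_\ell,\ -\beta_\ell)\qquad(\ell\in[L])$$

and $\xi_i=0$ for $i>4L$. For $i\le4L$, the number $\xi_i$ depends on the option chosen from just one menu. We put a copy of slot $i$, with the appropriate weight, on every branch of that menu. The remaining slots go on the common branch. Every path then contains exactly one copy of each slot.

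Fix a path $P$. A set of its arcs is a packing exactly when the numbers of arcs taken for the different variables solve the system of Lemma 7. Thus a packing can use any number $x\in\{0,\dots,J\}$ of slots, and it then uses exactly $x^2$ arcs of the variable $y$.

Since $|\xi_i|\le H$, we have $w_1\ge w_2\ge\dots\ge w_J$. The best $x$ slots are therefore the first $x$, and

$$\operatorname{val}(P)=\max_{0\le x\le J}\Big\{Hx^2-H\sum_{i\le x}(2i-1)+\sum_{i\le x}\xi_i\Big\}=\max_{0\le x\le J}\ \sum_{i\le x}\xi_i .$$

Within the four slots of test $\ell$, the partial sums of $\xi$ are $\alpha_\ell$, $\alpha_\ell+\beta_\ell$, $\beta_\ell$ and $0$. All other partial sums are zero. Hence $\operatorname{val}(P)=\max_\ell(\alpha_\ell+\beta_\ell)$. □

We use two standard consequences of ETH [9], [2, Chapter 14]. First, there is $\varepsilon_0>0$ such that 3-SAT with $N$ clauses cannot be solved in time $O(2^{\varepsilon_0N})$. Second, 3-colorability of graphs with $N$ edges cannot be decided in time $2^{o(N)}$.

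**Theorem 2.** *Assume ETH. For every sufficiently large fixed $k$,*

$$\omega(k,1)\ge2^{k/4}\qquad\text{and}\qquad\omega(k,g)\ge k^{k/1000}\ \text{ for all }g\ge k^{C_0k}.$$

*For every fixed rational $\delta>0$, both bounds remain valid on series-parallel networks with $q_{ei}\in\{0,\delta p_{ei}\}$.*

*Proof.* Fix $r\ge2$, and take a 3-SAT formula with $N$ clauses. Split its clauses into $r$ groups of at most $\lceil N/r\rceil$ clauses. Each group gives a menu, whose options are the assignments of its variables that satisfy the group. If a menu is empty, the formula is unsatisfiable. Otherwise each menu has at most $H=8^{\lceil N/r\rceil}$ options.

For two groups $i\ne j$, read an assignment of their common variables as a binary number, using a fixed order of the variables. Call this number its *code*. Create one test for each ordered pair $(i,j)$. Its function $\alpha$ is the code of the option from menu $i$, and its function $\beta$ is $H$ minus the code of the option from menu $j$.

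The tests $(i,j)$ and $(j,i)$ both have value at most $H$ exactly when the two options agree on their common variables. Hence the optimal value is at most $H$ exactly when the formula is satisfiable.

Suppose that Lemma 5 or Lemma 8 applies with $L=r(r-1)$ and at most $k$ budgets. Together with Lemma 4, it gives an instance of (1) of the stated kind whose optimal paths correspond to optimal choices. Since $k$, $r$ and $\delta$ are fixed, the length of this instance and the time to construct it are $8^{N/r}N^{O(1)}$.

An algorithm of degree $E\ge1$ would thus solve 3-SAT in time $2^{3EN/r}N^{O(1)}$. Therefore $E\ge\varepsilon_0r/3$.

For unit budgets, Lemma 5 with $2\lfloor k/2\rfloor$ factors allows $r=2^{k/2-O(\log k)}$. For budgets up to $k^{C_0k}$, Lemma 8 allows $r=\lfloor\sqrt J/2\rfloor\ge k^{k/800}/3$. Both bounds follow for large $k$. □

We can now prove (2).

**Theorem 3.** *Let $\Lambda=\min\{2^kg,k^k\}$. There are constants $c,C>0$ and $k_0$ such that, for every $g\in\{1,2,\dots,\infty\}$:*

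1. *$\omega(k,g)\le\Lambda^C$ for all $k\ge2$;*
2. *if ETH holds, then $\omega(k,g)\ge\Lambda^c$ for all $k\ge k_0$, even on the restricted instances of Theorem 2.*

*Proof.* Since $M\le\min\{(2k+1)^k,2kg\}$, we have $k3^kM=\Lambda^{O(1)}$. The first claim follows from Theorem 1.

For the second, let $g'=\min\{g,k^k\}$, so that $\Lambda\le2^kg'$. Note that $\omega$ is nondecreasing in both arguments.

*Case 1: $g'\le2^k$.* Then $\Lambda\le4^k$, and $\omega(k,g)\ge\omega(k,1)\ge2^{k/4}\ge\Lambda^{1/8}$.

*Case 2: $g'>2^k$.* Then $\Lambda\le(g')^2$. Let $j$ be the largest integer with $j^{C_0j}\le g'$. We have $j\le k$, and $j$ tends to infinity with $k$, uniformly in $g$. For large $k$,

$$g'<(j+1)^{C_0(j+1)}\le j^{2C_0j}.$$

Theorem 2 with $j$ factors now gives

$$\omega(k,g)\ge j^{j/1000}\ge(g')^{1/(2000C_0)}\ge\Lambda^{1/(4000C_0)}.\qquad\square$$

The same construction gives a hardness statement that does not use ETH.

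**Corollary 1.** *Problem (1) is NP-hard on instances with $O(\log m/\log\log m)$ factors.*

*Proof.* Take a graph with $N$ edges and no isolated vertices. Give each vertex a menu of three colors. For each edge and each color, create a test in which $\alpha$ and $\beta$ indicate whether the two endpoints have that color. The optimal value is $1$ if the graph is 3-colorable, and $2$ otherwise.

Choose the least $k$ admissible in Lemma 7 with $k^{k/400}\ge12N$. Then $k^k=N^{O(1)}$ and $k=O(\log N/\log\log N)$. Lemmas 8 and 4 give a polynomial reduction to an instance with $m\ge N$ arcs. □

## 5 An Approximation Approach

If a small relative error is accepted, the degree no longer depends on $k$. We price the large budgets as in (3) and handle the small ones with cores. The product form of the costs lets us separate the two parts. Rounding dual prices to obtain approximate robust solutions is also used in [15].

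Let $0<\varepsilon\le1/2$, and order the factors so that $\Gamma_1\le\dots\le\Gamma_k$. Put $B_j=k+\Gamma_1+\dots+\Gamma_j$. Let $j$ be the least index in $\{0,\dots,k\}$ such that $j=k$ or $\varepsilon\Gamma_{j+1}\ge B_j$, and set $B=B_j$. Then

$$B\le k(1+1/\varepsilon)^k,\qquad\varepsilon\Gamma_i\ge B\ \text{ for all }i>j.\tag{8}$$

Call the first $j$ factors *small* and the others *large*. Accordingly, write $a=(b,c)$ and $\Gamma=(\Gamma^S,\Gamma^L)$. Define the nonnegative quantities

$$\gamma_e(b)=f_e(b,\mathbf1)-f_e(0,\mathbf1),\qquad\psi_e(\theta)=\max_c\big(f_e(0,c)-\theta\cdot c\big),$$

and put

$$F(W)=\max\Big\{\sum_{e\in W}\gamma_e(b_e):\sum_{e\in W}b_e\le\Gamma^S\Big\},\qquad D_L(W)=\min_{\theta\ge0}\Big\{\theta\cdot\Gamma^L+\sum_{e\in W}\psi_e(\theta)\Big\}.$$

**Lemma 9.** *For every walk $W$,*

$$(1-\varepsilon)D_L(W)+F(W)\le R(W)\le D_L(W)+F(W).$$

*Proof.* The cost $f_e(b,c)$ is a product of a function of $b$ and a function of $c$, both nonnegative and nondecreasing. Hence $f_e(b,c)-f_e(0,c)\le\gamma_e(b)$, and so

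$$f_e(b,c)\le\gamma_e(b)+\psi_e(\theta)+\theta\cdot c .$$

Summing over a response proves the upper bound.

By linear programming duality, $D_L(W)$ is the optimal value of

$$\max\Big\{\sum_{e,c}\mu_{ec}f_e(0,c):\ \mu\ge0,\ \ \sum_c\mu_{ec}=1\ \ (e\in W),\ \ \sum_{e,c}\mu_{ec}\,c\le\Gamma^L\Big\}.$$

Replace $\Gamma^L$ by $(1-\varepsilon)\Gamma^L$. Mixing an old optimal solution with the all-zero patterns shows that the new optimal value is at least $(1-\varepsilon)D_L(W)$.

Let $\mu$ be an optimal vertex of the new program. It has at most $|W|+k$ nonzero entries, so at most $k$ arcs are split between several patterns. Each other arc has a single pattern $c_e$.

Let $(b_e)$ attain $F(W)$. At most $B-k$ of the $b_e$ are nonzero. Let $X$ be the set of arcs that are split or have $b_e\ne0$, so that $|X|\le B$. Assign the pattern $(b_e,\mathbf1)$ to each $e\in X$, and the pattern $(0,c_e)$ to every other arc.

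Large factor $i$ is raised at most $(1-\varepsilon)\Gamma_i+B\le\Gamma_i$ times, so this is a response. An arc $e\in X$ costs

$$f_e(0,\mathbf1)+\gamma_e(b_e)\ge\sum_c\mu_{ec}f_e(0,c)+\gamma_e(b_e).$$

Summing over all arcs proves the lower bound. □

**Theorem 4.** *For $0<\varepsilon\le1/2$, a path $P$ with $R(P)\le(1+\varepsilon)Z^*$ can be found with $2^{(1/\varepsilon)^{O(k)}}m\log^2m$ arithmetic operations.*

*Proof.* We obtain the ratio $1+6\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/6$ then gives the theorem.

Compute the bottleneck value $Z_0=\min_P\max_{e\in P}f_e(\mathbf1)$. All budgets are at least one, so $Z_0\le Z^*\le mZ_0$. If $Z_0=0$, a bottleneck path is optimal. Otherwise, perform the following steps for each $\tau=2^iZ_0$ with $0\le i\le\lceil\log_2m\rceil$.

*Step 1.* Delete the arcs with $f_e(\mathbf1)>\tau$. Round each $\gamma_e(b)$ up to a multiple $\bar\gamma_e(b)$ of $\varepsilon\tau/B$. Let $\bar F$ be defined as $F$ with these rounded tables. At most $B$ arcs contribute to it, so $F\le\bar F\le F+\varepsilon\tau$.

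*Step 2.* Form cores with the rounded tables as objects, their entries at nonzero $b$ as scores, and $B$ in place of $M$. By Lemma 3, $\bar F(W)=\bar F(C)$ when $C$ is the core of $W$. Build the graph of states $(v,C)$, in which traversing $e$ adds $\bar\gamma_e$ to $C$ and prunes.

*Step 3.* Enumerate the vectors $\theta$ with

$$\theta_i\in\frac{\varepsilon\tau}{k\Gamma_i}\,\big\{0,1,\dots,\lceil2k/\varepsilon\rceil\big\}\qquad(i>j).$$

For each of them, run Dijkstra's algorithm in the state graph with lengths $\psi_e(\theta)$, adding $\bar F(C)$ at each state $(t,C)$. This finds an $s$–$t$ walk, if one exists, that minimizes

$$\theta\cdot\Gamma^L+\sum_{e\in W}\psi_e(\theta)+\bar F(W).\tag{9}$$

Return the walk with the least value (9) over all runs, with its cycles deleted. By Lemmas 9 and 1, that value is at least the robust cost of the returned path.

Let $P^*$ be optimal, and consider a run with $Z^*\le\tau\le2Z^*$. No arc of $P^*$ is deleted. Let $\theta^*$ attain $D_L(P^*)$. By Lemma 9,

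$$\theta_i^*\Gamma_i\le D_L(P^*)\le Z^*/(1-\varepsilon)\le2\tau .$$

Thus $\theta^*$ can be rounded up to a vector enumerated in Step 3. This increases $\theta\cdot\Gamma^L$ by at most $\varepsilon\tau$ and does not increase any $\psi_e$. The least value (9) is therefore at most

$$D_L(P^*)+F(P^*)+2\varepsilon\tau\le\frac{Z^*}{1-\varepsilon}+4\varepsilon Z^*\le(1+6\varepsilon)Z^*.$$

There are at most $(B/\varepsilon+2)^{2^k}$ rounded tables, and a core has at most $2^kB$ members. By (8), there are $2^{(1/\varepsilon)^{O(k)}}$ cores, and $\bar F$ can be evaluated on all of them by enumeration within the same bound. There are $O(\log m)\,(2k/\varepsilon+2)^k$ runs of Dijkstra's algorithm, which gives the stated total. □

For fixed $\varepsilon$, the running time is $2^{2^{O(k)}}m\log^2m$. The next theorem shows that the double exponential is needed. Unlike Theorem 2, it uses factors with nominal value zero.

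**Theorem 5.** *Assume ETH. No algorithm with running time $2^{2^{o(k)}}|I|^{O(1)}$ approximates (1) within a ratio less than $2$.*

*Proof.* Take the selection instance in the proof of Corollary 1, for a graph with $N$ edges. Apply Lemma 5 with an even $k=O(\log N)$. Give each arc the product cost

$$f_e(a)=w_e\prod_{i\in S_e}a_i .$$

With unit budgets, the arcs of positive cost in a response have disjoint sets. There is thus at most one such arc, or they form the pair belonging to one test. It follows that $R(P)=\max_\ell(\alpha_\ell+\beta_\ell)$.

Hence $Z^*=1$ if the graph is 3-colorable, and $Z^*=2$ otherwise. An algorithm as in the statement would decide 3-colorability in time $2^{N^{o(1)}}N^{O(1)}$, contrary to ETH. □

## 6 Comparison with the Existing Approaches

The direct extension of the method of Kwon, Lee and Berglund [13] to $k$ factors minimizes the bound $D(P)$ in (3). For every path, an optimal $\theta$ is a vertex of the arrangement formed by the hyperplanes $\theta_i=0$ and $f_e(a)-\theta\cdot a=f_e(a')-\theta\cdot a'$. For fixed $k$, this extension therefore solves $O(m^k)$ nominal problems.

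If the smallest budget $\Gamma_{\min}$ is at least $2k$, Lemma 9 applies with $\varepsilon=k/\Gamma_{\min}$ and no small factors. It gives

$$(1-k/\Gamma_{\min})\,D(P)\le R(P)\le D(P).$$

Dual variable enumeration thus remains accurate for large budgets. Under ETH, closing the remaining gap raises the degree from $O(k)$ to $k^{\Theta(k)}$.

The results also apply to the additive model of Bertsimas and Sim [1] with several overlapping budgets. Let arc $e$ cost $c_e+d_e\zeta_e$, where $c_e,d_e\ge0$. For given sets $\mathcal A_1,\dots,\mathcal A_k\subseteq\mathcal A$, require

$$\sum_{e\in\mathcal A_i}\zeta_e\le\Gamma_i\qquad(i\in[k]).\tag{10}$$

If $\zeta\in[0,1]^{\mathcal A}$, then $O(m^k)$ nominal problems suffice for fixed $k$ [15]. For one integer budget, binary and continuous deviations give the same problem. For many budgets, their complexities differ sharply.

**Corollary 2.** *Consider the robust shortest path problem with binary deviations $\zeta$ subject to (10), with positive integer budgets at most $g$. Its optimal degree is at most $\min\{2^kg,k^k\}^{O(1)}$ for all $k\ge2$. Under ETH and for all sufficiently large $k$, it is $\min\{2^kg,k^k\}^{\Theta(1)}$.*

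*Proof.* Put $S_e=\{i:e\in\mathcal A_i\}$. For the upper bound, apply the algorithm of Theorem 1 to the tables $f_e(a)=c_e+d_e\prod_{i\in S_e}a_i$.

For the lower bound, realize a packing network by $c_e=0$ and $d_e=3Y|S_e|+w_e$, with $Y$ as in Lemma 4. A packing $X$ has cost $3Y|\Gamma|+w(X)\ge3Y|\Gamma|-Y$. Any other feasible set of deviating arcs on the path has cost at most $3Y|\Gamma|-2Y$. The robust cost of $P$ is therefore $3Y|\Gamma|+\operatorname{val}(P)$. This replaces Lemma 4 in the proofs of Theorems 2 and 3. □

## 7 Conclusions

With nonnegative data and one integer budget per factor, robust shortest paths with multiplicative costs can be found in polynomial time for any fixed number of factors. Under ETH and for large $k$, the optimal degree is $\min\{2^kg,k^k\}^{\Theta(1)}$, even when every individual deviation is small. For fixed $k$ and fixed relative error, nearly linear time suffices.

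The bounds match up to the constants hidden in the exponents, which we have not optimized. The exact algorithm is not intended for computation, and we report no numerical experiments. The best degree for three factors, a natural case in hazardous materials routing, remains open.
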